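\documentclass[10pt,onec olumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The fundamental polytope of nonbinary LDPC codes: reduction to bounded check degree and all facets for fields of size at most eight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the polytope that a nonbinary parity check of degree $d$ contributes to the linear programming decoder. Three results are proved. First, for every finite abelian alphabet of order $q\ge3$ and every $d\ge q$, each facet other than a nonnegativity constraint comes from a facet at degree $q$ by repeating one block of coefficients, up to shifts and permutations. One finite computation per alphabet therefore determines the polytope at all larger degrees. Second, we list all facets, for every $d\ge3$, over $\F_5$, $\F_7$ and $\F_8$. For the first two fields a complete description had only been conjectured. Third, we show that the fields of size at most eight are exactly those over which every such facet has at most two blocks that differ from the repeated one. Over every field with $q\ge23$, some facet has at least $(q-2)/2$ such blocks, so for these fields the degree in the first result is optimal up to a factor of about two.
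\end{abstract}

\section{Introduction}

Linear programming (LP) decoding \cite{FWK} minimizes a linear cost over the fundamental polytope, which is the intersection of the convex hulls of the local codes. For a binary parity check of any degree, this convex hull is cut out by the box constraints and the odd-set inequalities \cite{Jeroslow,FWK}. Much of the subject relies on that description, including the computation of the fractional distance \cite{FWK}, adaptive LP decoding \cite{TS} and decoding by projections \cite{BLDR}.

Flanagan \emph{et al.} \cite{FSBG} extended LP decoding to nonbinary codes by means of auxiliary variables, but the inequalities of the resulting polytope have been hard to find. Skachek \cite{Skachek} described its cone at the zero codeword over $\F_3$. Burshtein and Goldenberg \cite{BG} proposed to compute the facets by the double description method, and found the $40$ facets of the check of degree four over $\F_4$. Their computation has to be repeated for each degree and is feasible only for small local codes. Liu and Draper \cite{LD} used a relaxation built from binary checks over $\F_{2^m}$. The closest work to ours is that of Rosnes and Helmling \cite{RH}. They constructed families of facets over prime fields, proved that their list is complete over $\F_3$, and conjectured complete lists over $\F_5$ and $\F_7$.

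The same polytopes occur in phylogenetics, as the polytopes of group-based models on claw trees \cite{SS}. In that setting the facets were determined for $\F_4$ by Mauhar, Rusinko and Vernon \cite{MRV} and for $\F_3$ by Dinu and Vodi\v{c}ka \cite{DV}. To our knowledge, no description valid for all degrees has been proved for a larger field.

We prove three results. First, over any finite abelian group of order $q\ge3$, each facet other than a nonnegativity constraint determines a subadditive function, and all but at most $q-2$ of its blocks of coefficients are shifts of this function. As a consequence, the facets at degree $q$ generate the facets at all larger degrees (Theorem~\ref{thm:reduction}). Second, we give a complete and irredundant description at every degree $d\ge3$ over $\F_5$, $\F_7$ and $\F_8$ (Theorem~\ref{thm:list}). The proof uses no computer enumeration and also covers $\F_3$ and $\F_4$. Third, the facets in these lists have at most two exceptional blocks, and we show that this fails over every larger field. For $q=16$ and $q\ge23$, the largest possible number of exceptional blocks lies between $(q-2)/2$ and $q-2$ (Theorem~\ref{thm:lower}). We do not obtain explicit lists for $q\ge9$.

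The use of subadditive functions to describe equations over a finite group is due to Gomory \cite{Gomory}. In his corner polyhedra, every group element has a single cost and may be used any number of times. In a parity check the cost depends on the position, and each position carries one symbol. Our proofs control the effect of this restriction.

Section~\ref{sec:setting} describes the polytope and a normal form for its facets. Section~\ref{sec:reduction} proves the reduction to degree $q$. Section~\ref{sec:list} presents the lists for small fields, and their completeness is proved in Sections~\ref{sec:prime} and~\ref{sec:even}. Larger fields are treated in Section~\ref{sec:lower}. Section~\ref{sec:numbers} counts the facets, and Section~\ref{sec:conclusion} concludes.

\section{The polytope of a nonbinary parity check}\label{sec:setting}

Throughout, $G$ is an abelian group of order $q\ge3$, and $d\ge3$. A codeword is a vector $c\in G^d$ with $\sum_i c_i=0$. It is represented by the point with coordinates $x_{i,g}=1$ if $c_i=g$ and $x_{i,g}=0$ otherwise. Let $\cP_d$ be the convex hull of these points. The equations $\sum_gx_{i,g}=1$ are always understood.

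A check over $\F_q$ with arbitrary nonzero coefficients takes this form after the symbols at each position are permuted. The fundamental polytope of an LDPC code over $\F_q$ is therefore an intersection of copies of the polytopes $\cP_d$, with $G$ the additive group of the field.

A \emph{pattern} consists of an element $b\in G$ and functions $f_1,\dots,f_d:G\to\R$ with $f_i(0)=0$, called its \emph{blocks}. A \emph{word} is a vector $(g_1,\dots,g_d)\in G^d$, and its \emph{cost} is $\sum_if_i(g_i)$. Its \emph{letters} are its nonzero entries, each regarded together with its position. A word with sum $b$ is a \emph{solution}. Let $\beta$ be the least cost of a solution. The solutions of cost $\beta$ are called \emph{tight}, and they form the set $\cT$. For any \emph{center} $a\in G^d$ with $\sum_ia_i=-b$, the inequality
\begin{equation}\label{eq:pattern}
\sum_{i=1}^d\sum_{g\in G}f_i(g)\,x_{i,a_i+g}\ge\beta
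\end{equation}
is valid for $\cP_d$, and every face can be written in this way. By a \emph{test} for a pattern we mean functions $h_1,\dots,h_d$ with $h_i(0)=0$ such that $\sum_ih_i(g_i)$ is constant on $\cT$.

\begin{lemma}\label{lem:test}
The polytope $\cP_d$ has dimension $d(q-1)$. A pattern with $f\ne0$ defines a facet if and only if every test is a scalar multiple of $f$. Each inequality $x_{i,g}\ge0$ defines a facet.
\end{lemma}

\begin{IEEEproof}
The entries of a uniformly random solution are uniform and pairwise independent. Hence $\sum_ih_i(g_i)$ has variance zero only if every $h_i$ is constant. This gives the dimension. The criterion then says that the face lies in only one hyperplane.

For the last claim we may take $(i,g)=(1,0)$, by symmetry. Suppose that $\sum_jh_j(c_j)$ is constant on the codewords with $c_1\ne0$. Any $t\in G$ is a difference of two nonzero elements. Changing $c_1$ between these two and compensating at position $j\ge2$ shows that $h_j(y+t)-h_j(y)$ does not depend on $y$. Its sum over $y$ is zero, so it vanishes. Thus $h_j$ is constant for $j\ge2$, and $h_1$ is constant outside $0$.
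\end{IEEEproof}

We call the facets $x_{i,g}\ge0$ \emph{trivial}. A facet is nontrivial exactly when every symbol occurs at every position in some tight word. Given a nontrivial facet, center each block at one of its minima, so that $f_i\ge0$. Then $\beta>0$, since otherwise all blocks would vanish, and we scale to $\beta=1$. The result is called a \emph{facet pattern}. For such a pattern, put
\[
A_i=\{g:f_i(g)=0\}.
\]
We have $0\in A_i$ and $b\notin A_1+\dots+A_d$. A letter is \emph{free} if its cost is $0$, and \emph{cheap} if its cost is less than $1$. Let $F(s)$ be the least cost of a word with sum $s$, and let $F_i(s)$ be the least cost of such a word with no letter at position $i$.

\begin{lemma}\label{lem:modulus}
In a facet pattern,
\begin{equation}\label{eq:sat}
f_i(g)=1-F_i(b-g).
\end{equation}
In particular $f_i$ and $F_i$ take values in $[0,1]$, and $f_i(g)=1$ whenever $b-g\in\sum_{j\ne i}A_j$. Moreover, for every $i$,
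\begin{equation}\label{eq:modulus}
\pi(t):=\max_{g}\,[f_i(g+t)-f_i(g)]=1-F(b-t).
\end{equation}
The function $\pi$ is thus independent of $i$. It is subadditive, and $f_i=\pi$ if and only if $F_i=F$.
\end{lemma}

\begin{IEEEproof}
Equation \eqref{eq:sat} says that $g$ occurs at position $i$ in a tight word. It gives $f_i(g+t)-f_i(g)=1-F_i(b-t-g)-f_i(g)$, and maximizing over $g$ gives \eqref{eq:modulus}. Subadditivity follows from the definition of $\pi$. The last claim follows by comparing \eqref{eq:sat} with \eqref{eq:modulus}.
\end{IEEEproof}

We call $\pi$ the \emph{modulus} of the facet. Position $i$ is \emph{exceptional} if $f_i\ne\pi$. This does not depend on the choice of minima, because a nonnegative subadditive function on a finite group is invariant under translation by any of its zeros.

\section{Reduction to check degree $q$}\label{sec:reduction}

\begin{theorem}\label{thm:reduction}
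Let $G$ be an abelian group of order $q\ge3$, and let $d\ge3$.
\begin{enumerate}
\item A nontrivial facet of $\cP_d$ has at most $q-2$ exceptional positions.
\item Appending the modulus, as a new block, to a facet pattern of degree $d$ gives a facet pattern of degree $d+1$ with the same modulus.
\item If $d\ge q$, every facet pattern of degree $d+1$ arises in this way, up to the order of its blocks.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Give the letters positive auxiliary weights with distinct subset sums. Order the words by cost, breaking ties by total weight. Deleting a letter moves a word strictly earlier. Inserting the same letter into two words, at a position empty in both, preserves their order. Let $R(s)$ be the first word with sum $s$. Let $I$ be the set of positions used by the words $R(s)$ with $F(s)<1$.

For $i\in I$, let $R(s_i)$ be the earliest of the words $R(s)$ that use position $i$. Then $s_i\ne0$, since $R(0)$ has no letters, and $s_i\ne b$, since $F(s_i)<1$. Delete the letter $g$ at position $i$ from $R(s_i)$, and call the result $R'$. The word $R(s_i-g)$ is no later than $R'$. It is therefore earlier than $R(s_i)$ and does not use position $i$. If it were strictly earlier than $R'$, inserting $g$ at position $i$ would give a word with sum $s_i$ earlier than $R(s_i)$. Hence
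\[
R'=R(s_i-g).
\]
If $s_j=s_i$ for some $j\ne i$, then $R'$ uses position $j$ and is earlier than $R(s_j)$, which is impossible. So $i\mapsto s_i$ is injective and $|I|\le q-2$.

Let $i\notin I$. If $F(s)<1$ then $F_i(s)=F(s)$ by the definition of $I$. If $F(s)=1$ the same holds because $F\le F_i\le1$. By Lemma~\ref{lem:modulus}, $f_i=\pi$.

2) By \eqref{eq:modulus}, the least cost of a solution remains $1$, and $(R(b-g),g)$ is tight for every $g$. A test for the new pattern restricts to a test for the old one, so it equals $\lambda f$ on the first $d$ positions. The words $(R(b-g),g)$ then force its last block to be $\lambda\pi$. The modulus is unchanged, since it is determined by $f_1$.

3) Take a facet pattern of degree $d+1\ge q+1$, and enlarge $I$ to exactly $q-2$ positions. For every $s$ there is a word $R^*(s)$ with sum $s$ and cost $F(s)$ that uses only positions in $I$. Indeed, we take $R(s)$ if $F(s)<1$, and the single letter $s$ at a position of $I$ otherwise.

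Choose three positions $j,k,l$ outside $I$. Their blocks equal $\pi$. Suppose a tight word has entries $g,g'$ at $k,l$, and replace them by $g+g',0$. By subadditivity the word remains tight, and
\begin{equation}\label{eq:additive}
\pi(g)+\pi(g')=\pi(g+g').
\end{equation}
Now delete position $l$. By merging its entry into position $k$ or $j$, we see that every symbol still occurs at every position in a tight word.

Let $h$ be a test for the shorter pattern. Inserting $g$ into $R^*(b-g)$ at either $j$ or $k$ gives a tight word, so $h_j=h_k$. If \eqref{eq:additive} holds, we may insert into $R^*(b-g-g')$ either $g,g'$ at $j,k$, or $g+g'$ at $k$. Hence $h_k(g)+h_k(g')=h_k(g+g')$. By the merging step, setting $h_l=h_k$ extends $h$ to a test for the longer pattern. Thus $h$ is a multiple of $f$.
\end{IEEEproof}

Once the finitely many facet patterns of degree $q$ are known, a violated inequality can be found at any degree $d\ge q$ without listing the facets. The following procedure extends the dynamic programming approach of \cite{RH}.

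\begin{algorithm}\label{alg:sep}
Given $x\ge0$, do the following for each facet pattern $(b;f_1,\dots,f_q)$ of degree $q$, with modulus $\pi$.
\begin{enumerate}
\item Form a trellis with $d$ sections whose states are pairs $(J,s)$, where $J\subseteq\{1,\dots,q\}$ and $s\in G$.
\item In section $i$, for each $a\in G$, join $(J,s)$ to $(J,s+a)$ with length $\sum_g\pi(g)x_{i,a+g}$. For each $k\notin J$, also join it to $(J\cup\{k\},s+a)$ with length $\sum_gf_k(g)x_{i,a+g}$.
\item Find a shortest path from $(\emptyset,0)$ to $(\{1,\dots,q\},-b)$. If its length is less than $1$, output the corresponding inequality.
\end{enumerate}
\end{algorithm}

By Theorem~\ref{thm:reduction}, these paths give exactly the nontrivial facets of $\cP_d$. Hence $x\in\cP_d$ if and only if nothing is output. For fixed $G$, the procedure uses $O(d)$ arithmetic operations.

\section{The facets over fields of size at most eight}\label{sec:list}

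We use two families of inequalities. Let $\pi\ne0$ be subadditive with $\pi(0)=0$. For a codeword $a$ and a position $i$, the \emph{triangle inequality} is
\begin{equation}\label{eq:triangle}
\sum_g\pi(-g)\,x_{i,a_i+g}\le\sum_{j\ne i}\sum_g\pi(g)\,x_{j,a_j+g}.
\end{equation}
It is valid by subadditivity. If $b$ maximizes $\pi$, its pattern is, up to scale,
\begin{equation}\label{eq:tripattern}
f_i(g)=\pi(b)-\pi(b-g),\qquad f_j=\pi\quad(j\ne i).
\end{equation}

Next, take $A\subset G$, positions $i\ne j$, and symbols $a_k$ for $k\ne i,j$, with sum $s$. The \emph{set inequality} is
\begin{equation}\label{eq:set}
\sum_{g\in A}\bigl(x_{i,g}-x_{j,-s-g}\bigr)\le\sum_{k\ne i,j}(1-x_{k,a_k}).
\end{equation}
It is valid because $c_j=-s-c_i$ whenever $c_k=a_k$ for all $k\ne i,j$.

In Table~\ref{tab:list}, a function on a prime field is written as $(\pi(1),\dots,\pi(q-1))$, and it stands for all its dilates $g\mapsto\pi(ug)$ with $u\ne0$. For even $q$, the symbol $\chi$ ranges over the nonzero $\F_2$-linear maps $G\to\F_2$, whose values are read as the real numbers $0$ and $1$. The function $\pi_\chi$ equals $1$ outside $\ker\chi$ and $2$ on $\ker\chi\setminus\{0\}$.

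\begin{table}[ht]
\centering
\caption{The nontrivial facets}\label{tab:list}
\begin{tabular}{c|l|l}
$q$&Functions in \eqref{eq:triangle}&Sets in \eqref{eq:set}\\ \hline
3&$(1,2)$&none\\
4&$\chi$&none\\
5&$(1,2,3,4)$, $(4,3,2,6)$&none\\
7&$\pi_1=(1,2,3,4,5,6)$, $\pi_2=(6,5,4,3,2,8)$,&the 14 translates of\\
&$\pi_3=(4,8,5,2,6,10)$, $\pi_4=(9,4,6,8,3,12)$,&$\{1,2,4\}$ and $\{3,5,6\}$\\
&$\pi_5=(5,3,8,6,4,9)$&\\
8&$\chi$, $\pi_\chi$&the 56 affine bases of $\F_2^3$
\end{tabular}
\end{table}

\begin{theorem}\label{thm:list}
Let $G$ be the additive group of $\F_q$, where $q\in\{3,4,5,7,8\}$, and let $d\ge3$. The facets of $\cP_d$ are exactly those defined by $x_{i,g}\ge0$ and by the inequalities of Table~\ref{tab:list}.
\end{theorem}

In this section we show that the listed inequalities define facets.

\begin{lemma}\label{lem:triangle}
Suppose that the relations \eqref{eq:additive} satisfied by $\pi$ determine it up to a scalar. Then \eqref{eq:triangle} defines a facet.
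\end{lemma}

\begin{IEEEproof}
Use $a$ as the center, so that the zero word is tight, and let $h$ be a test. The tight words with $-g$ at $i$ and $g$ at $j$ show that $h_j(g)=-h_i(-g)$ for all $j\ne i$. Call this common function $\eta$. If \eqref{eq:additive} holds, the word with $-g-g'$ at $i$ and $g,g'$ at two other positions is tight. So $\eta$ satisfies the same relation, and it is a multiple of $\pi$.
\end{IEEEproof}

On a prime field, each listed function is a dilate of the function that maps $g$ to the least element of a numerical semigroup in the residue class $g$. Such functions are subadditive (see \cite{Kunz} for this connection). The following table gives generators of the semigroup, and sums $g+g'$ whose relations \eqref{eq:additive} determine the function by successive substitution.
\[
\begin{array}{c|c|l}
\text{function}&\text{generators}&\text{relations}\\ \hline
(1,\dots,q-1)&1&1+g\quad(1\le g\le q-2)\\
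(4,3,2,6)&2,3&3+3,\ 3+1,\ 2+2\\
\pi_2&2,3&5+5,\ 5+3,\ 5+1,\ 4+4,\ 4+5\\
\pi_3&2,5&4+4,\ 4+1,\ 4+5,\ 4+2,\ 3+3\\
\pi_4&3,4&5+5,\ 5+3,\ 5+1,\ 2+2,\ 2+4\\
\pi_5&3,4,5&2+2,\ 2+4,\ 1+2,\ 5+5,\ 1+5
\end{array}
\]
The functions $\chi$ and $\pi_\chi$ are clearly subadditive. The relations of $\chi$ force a function to vanish on $\ker\chi$ and to be constant on the other coset. The relations of $\pi_\chi$ force complementary pairs in that coset to have equal sums of values. So the four values there are equal, and the remaining nonzero values are twice as large. Lemma~\ref{lem:triangle} therefore applies to every listed function.

\begin{lemma}\label{lem:sets}
Let $A_1,\dots,A_d$ contain $0$, with $A_d=\{0\}$ and $b\notin\sum_iA_i$. Assume the following.
\begin{enumerate}
\item If $g\notin A_i$, then $b-g\in\sum_{j\ne i}A_j$.
\item If $h_i:A_i\to\R$ are such that $\sum_ih_i(g_i)$ depends only on $\sum_ig_i$, then every $h_i$ is constant.
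\end{enumerate}
Then the indicator functions of the sets $G\setminus A_i$ form a facet pattern.
\end{lemma}

\begin{IEEEproof}
Let $h$ be a test, with value $\kappa$ on $\cT$. Any entries $g_i\in A_i$, $i<d$, can be completed to a tight word at position $d$. By the second assumption, $h_i$ vanishes on $A_i$. By the first, each $g\notin A_i$ occurs in a tight word whose other letters are free. Hence $h_i(g)=\kappa$.
\end{IEEEproof}

After centering, inequality \eqref{eq:set} has this form with $A_i=A$ and $A_j=b-M$, where $M=G\setminus A$. For the listed sets $M-A=G\setminus\{0\}$, which gives the first assumption. For the second, suppose that $v(m)-u(a)$ depends only on $m-a$, for $a\in A$ and $m\in M$. We must show that $u$ and $v$ are constant. The listed sets for each field are affinely equivalent, so one set suffices.

For $A=\{1,2,4\}$, normalize $u(1)=v(0)=0$. The differences $6$, $5$ and $3$ give
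\[
v(3)=u(4),\qquad v(6)=-u(2),\qquad v(5)=u(2)-u(4).
\]
The differences $2$ and $1$ then give $u(2)=-2u(4)$ and $2u(2)=3u(4)$. So all values vanish.

For $A=\{0,e_1,e_2,e_3\}$ we have $M=A+t$, where $t=e_1+e_2+e_3$. The difference $t$ shows that $v(a+t)-u(a)$ is constant. Also $v(a+t)-u(a')=v(a'+t)-u(a)$. Together these give $u(a)=u(a')$, as required.

It remains to show that every facet pattern is listed. We do this by finding a listed inequality that holds with equality on $\cT$, or by finding a test and applying Lemma~\ref{lem:test}. The lists are invariant under automorphisms of $G$. We may also \emph{recenter}, that is, move the origin of a block to another of its zeros and change $b$ accordingly. One case is common to all fields.

\begin{lemma}\label{lem:nocheap}
If a facet pattern has no cheap letter at positions $3,\dots,d$, then it is a set inequality, and $b-A_1=G\setminus A_2$.
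\end{lemma}

\begin{IEEEproof}
A tight word either has no letter at these positions, so that $g_2=b-g_1$, or it has exactly one, and then $g_1\in A_1$ and $g_2\in A_2$. In both cases
\[
\mathbf 1[b-g_1\in A_2]+\mathbf 1[g_2\notin A_2]+\sum_{k\ge3}\mathbf 1[g_k\ne0]=1.
\]
These indicator functions form a test, so they equal $f$.
\end{IEEEproof}

\section{Completeness over $\F_3$, $\F_5$ and $\F_7$}\label{sec:prime}

Fix a facet pattern over $\F_p$, where $p\in\{3,5,7\}$. An \emph{integer sum} of symbols is taken with the representatives $0,\dots,p-1$. We first treat patterns with many free letters.

\subsection{Patterns with large zero sets}

\begin{proposition}\label{prop:large}
If $|A_i+A_j|\ge p-2$ for some $i\ne j$, then the facet is listed.
\end{proposition}

\begin{IEEEproof}
Let the two positions be $1$ and $2$. Put $A=A_2$ and $M=b-A_1$. These sets are disjoint. Regard a solution as a walk that starts at $s=g_2$, takes its letters at positions $3,\dots,d$ as steps, and ends at $e=b-g_1$. No walk from $A$ to $M$ has only free steps. By Lemma~\ref{lem:modulus}, a step in $M-A$ costs $1$, so at most one symbol can be a cheap step.

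Suppose there is no cheap step. By Lemma~\ref{lem:nocheap}, the facet is a set inequality and $M=G\setminus A$. If $A$ is not an arithmetic progression, then $p=7$ and $A_1$ or $A_2$ is one of the 14 listed sets, so we are done. If $A$ is a progression, dilate it to an interval.

Suppose instead that there is a cheap step. Dilate so that it is $1$. Then $M-A=G\setminus\{0,1\}$. We claim that $A$ and $M$ lie in disjoint arcs of the cycle. Otherwise there are $a,m,a',m'$ in cyclic order, with $a,a'\in A$ and $m,m'\in M$. Since $M$ avoids $A+1$, this forces $p=7$. After a translation and a relabeling, $a=0$, $m=2$, $a'=3$ and $m'\in\{5,6\}$. Then $M\subseteq\{2,5,6\}$ and $1,2,5\notin A$. Hence $4\notin M-A$, a contradiction.

In both remaining situations we can recenter position $2$ so that $0\in A$ and $\max A<\min M$. We show that every tight word satisfies
\begin{equation}\label{eq:nowrap}
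e=s+g_3+\dots+g_d
\end{equation}
as an identity of integers. This is equality in a triangle inequality for $(1,\dots,p-1)$.

Suppose some step costs $1$. Then $s\in A$, $e\in M$, and the other $t$ steps are free unit steps. These cannot reach $M$, so $s+t<e$. The remaining step is therefore $e-s-t$, which gives \eqref{eq:nowrap}.

Otherwise all steps are unit steps. If \eqref{eq:nowrap} fails, the walk passes from $p-1$ to $0$. It could start at $0$ at no cost, so by tightness $s\in A$ and all steps up to that point are free. But these steps pass through $M$, which is impossible.
\end{IEEEproof}

This settles $p=3$. Call a facet pattern \emph{pointed} if no nonempty multiset of free letters, with at most two letters from each position, has sum zero.

\begin{proposition}\label{prop:pointed}
Let $p\in\{5,7\}$, and suppose $|A_i+A_j|\le p-3$ for all $i\ne j$. Then the facet is listed, or its pattern can be recentered to be pointed.
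\end{proposition}

\begin{IEEEproof}
We use the Cauchy--Davenport inequality $|A+B|\ge\min(p,|A|+|B|-1)$. For $p=5$, at most one zero set differs from $\{0\}$, and it has two elements. The pattern is then pointed.

Let $p=7$. Suppose at most one zero set differs from $\{0\}$. It has at most four elements, so after recentering and dilation it lies in $\{0,1,2,3\}$ or in $\{0,1,2,4\}$. Neither set contains two nonzero opposite elements, and the pattern is pointed.

Now suppose at least two zero sets differ from $\{0\}$. Each has at most three elements, and at most one has three. A set of size three must be a progression whose difference, up to sign, is that of each set of size two. If all have size two, the differences $\pm1,\pm2,\pm3$ cannot all occur, since $\{0,1\}+\{0,2\}+\{0,3\}=\F_7$. Any two of these differences can be dilated to $\pm1,\pm2$. We may thus assume that every $A_i$ is one of
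\[
\{0\},\quad\{0,1\},\quad\{0,2\},\quad\{0,1,2\},
\]
and that $\{0,1\}$ occurs. Put $w_i=\max A_i$ and $w=\sum_iw_i$. Then $\sum_iA_i=\{0,\dots,w\}$, and so $w\le5$. If $w\le3$, the pattern is pointed, because $2w<7$.

Let $w\in\{4,5\}$. We may assume $b=6$, since for $w=4$ and $b=5$ the substitution $g_i\mapsto w_i-g_i$ changes $b$ to $6$. We claim that all tight words have integer sum $6$, so that the facet belongs to $\pi_1$. Suppose a tight word has integer sum at least $13$. All its letters are cheap, since a letter of cost $1$ would limit the sum to $6+w$.

If $\sum_{j\ne i}A_j$ is the whole interval $\{0,\dots,w-w_i\}$, then Lemma~\ref{lem:modulus} gives $g_i\le w_i+5-w$. The interval condition can fail only when $A_i$ is the only zero set containing $1$. In that case $w$ is odd.

For $w=5$, therefore, $g_i\le w_i$ at all positions but one, and the sum is at most $11$. For $w=4$, we have $g_i\le w_i+1$ at all positions, with equality at three or more. Keep two of these letters and replace every other entry $g_j$ by $w_j$. This gives a solution of strictly smaller cost. Both cases are contradictory.
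\end{IEEEproof}

\subsection{Pointed patterns}

\begin{proposition}\label{prop:exchange}
Every pointed facet pattern over $\F_5$ or $\F_7$ is listed.
\end{proposition}

\begin{IEEEproof}
Dilate so that $b=p-1$. The \emph{type} of a word is the multiset of its nonzero entries, written as a string. A set of letters with sum zero can be deleted from a solution, so in a tight word these letters would be free. As the pattern is pointed, tight words contain no nonempty set of letters with sum zero.

We use the following \emph{exchange rule}. The letters of two tight words, kept at their positions, cannot be regrouped into two solutions with a nonempty remainder. Indeed, the remainder would have cost zero and sum zero. For the same reason, three tight words cannot be regrouped into three solutions with a remainder of two letters.

For $p=5$ the possible types are $4$, $13$, $22$, $112$, $1111$ and $333$. The function $(1,2,3,4)$ has constant sum on all of them except $333$. If $333$ occurs, then no type containing $11$ occurs, since we could form two solutions of type $13$. The function $(4,3,2,6)$ has constant sum on the remaining types. Placing the appropriate function at every position gives a test, and the facet is listed.

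Let $p=7$. A type other than $6$ does not contain $6$, $25$, $34$ or $124$. Its entries therefore lie in $u\{1,2,3\}$ for some $u\in\{1,2,4,5\}$. Going through these four sets leaves the short types $6,15,24,33$ and the twelve long types below. Each of $\pi_1,\dots,\pi_4$ has sum $\pi_k(6)$ on every short type. The second column gives the indices $k$ for which this holds on the long type.
\[
\begin{array}{l|c}
\text{long types}&k\\ \hline
123,\ 1113,\ 1122,\ 11112,\ 111111&1\\
114&1,3\\
222&1,4\\
355,\ 5555&2,4\\
445&2,3\\
1444,\ 44444&3
\end{array}
\]
If the long types in $\cT$ have a common index $k$, then $\pi_k$ at every position is a test, and the facet is listed. The index sets are vertices and edges of the four-cycle $1,3,2,4$. So if there is no common index, two types with disjoint index sets occur. The next table covers all such pairs and gives a regrouping for each.
\[
\begin{array}{c|l|l|l}
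&\text{first word}&\text{second word}&\text{two solutions}\\ \hline
1&\text{contains }11&\text{contains }55&15,\ 15\\
2&\text{contains }22&\text{contains }44&24,\ 24\\
3&\text{contains }111&445&15,\ 114\\
4&\text{contains }111&1444&114,\ 114\\
5&\text{contains }111&44444&114,\ 1444\\
6&44444&\text{contains }55&445,\ 445\\
7&123&5555&15,\ 355\\
8&123&44444&24,\ 1444\\
9&1444&\text{contains }55&15,\ 445\\ \hline
10&123&355&15,\ 33\\
11&123&445&15,\ 24\\
12&123&1444&24,\ 114
\end{array}
\]
Every row leaves a nonempty remainder. We must check whether the letters of each new solution can be taken at distinct positions.

In rows 1--8, one of the two words supplies only copies of a single symbol, and it has at least as many copies as either new solution has letters. Distribute the letters of the other word first. Each new solution then has enough copies that collide with none of its letters, and each copy is barred from at most one solution. Hall's theorem gives the assignment. In row 9, join the $1$ to a $5$ at a different position, and join the other $5$ to two of the three $4$'s. The exchange rule thus excludes rows 1--9.

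The regrouping in row 10 fails only if the two $3$'s share a position. In row 11 it fails only if the $1$ and the $5$ share a position. In row 12 it fails only if the two $1$'s share a position. Two cases remain.

\emph{Case 1: Both $123$ and $355$ occur.} All tight words of these types have their $3$ at one position $z$. Every tight word of type $33$ also uses $z$. Otherwise we could regroup $123,355,33$ into $15,33,33$, with remainder $25$. By rows 1--9, the only other long types that can occur are $222$ and $445$, and they cannot both occur.

If $445$ does not occur, take $h_i=\pi_5$ for all $i$, except that $h_z(3)=1$. This test has value $9$ on $\cT$. It is the pattern \eqref{eq:tripattern} for $\pi_5$, so the facet is listed.

If $222$ does not occur, take $h_i=(2,4,6,1,3,5)$, except that $h_z(3)=-1$. This test has value $5$ on $\cT$. Then $f=h/5$, contradicting $f\ge0$.

\emph{Case 2: The type $123$ occurs with $445$ or $1444$, and $355$ does not occur.} One position $z$ carries the $1$ of every tight $123$, the $5$ of every tight $445$, and the $1$ of every tight $1444$. The only other long type that can occur is $114$.

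We claim that every tight word of type $15$ or $114$ has a $1$ or a $5$ at $z$. If such a word did not, we could combine it with two of the words just described, in one of the following ways:
\[
\begin{array}{ll}
123,\,445,\,15\ \to\ 24,\,15,\,15;&\quad123,\,1444,\,15\ \to\ 24,\,114,\,15;\\
123,\,445,\,114\ \to\ 24,\,114,\,15;&\quad123,\,1444,\,114\ \to\ 24,\,114,\,114.
\end{array}
\]
In each case, the last two solutions receive one letter at $z$ and one $1$ or $5$ from the third word. The $4$'s are taken from the second word, so none is at $z$. Assign first a $4$ that avoids the position of the $2$. For the remaining assignments there are two choices at distinct positions, among the $4$'s or among the $1$'s of the third word, so collisions can be avoided. The remainder is $34$, contrary to the exchange rule.

Now take $h_i=(6,5,4,3,9,8)$, except that $h_z(1)=-1$ and $h_z(5)=2$. This test has value $8$ on $\cT$, again contradicting $f\ge0$.
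\end{IEEEproof}

Propositions~\ref{prop:large}--\ref{prop:exchange} prove Theorem~\ref{thm:list} for $q=3,5,7$.

\section{Completeness over $\F_4$ and $\F_8$}\label{sec:even}

Fix a facet pattern over $G=\F_2^3$. A \emph{plane} will mean a subgroup of order four.

\begin{proposition}\label{prop:evenzeros}
Suppose at least two zero sets differ from $\{0\}$. Then the facet is listed, or all these sets equal the same set $\{0,a\}$.
\end{proposition}

\begin{IEEEproof}
Suppose the second alternative fails. After reordering, $|A_1|\ge|A_2|\ge2$ and $|A_1+A_2|>2$. Let $C$ be the set of symbols that are cheap letters at some position $k\ge3$. By Lemma~\ref{lem:modulus}, $C$ avoids $b+A_1+A_2$.

If $A_2\cup C\subseteq\ker\chi$, then a tight word has at most one letter outside $\ker\chi$ at positions $2,\dots,d$. Indeed, such a letter at a position $k\ge3$ costs $1$, and all other letters must then be free. In this case $\chi(b+g_1)=\sum_{k\ge2}\chi(g_k)$ on $\cT$, so the facet is a triangle inequality for $\chi$.

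If $|A_2|=2$, then $A_1+A_2$ is a union of cosets of $A_2$. It is a plane or has six elements. If $|A_2|\ge3$, then $A_1+A_2$ is a plane or has seven elements. This is because two three-element sets with nonparallel affine hulls have a sum of size seven.

If $A_1+A_2$ is a plane, it contains $A_2\cup C$. If it has six elements, then $|A_2|=2$ and $|C|\le1$, so $A_2\cup C$ again lies in a plane. If it has seven elements, then $C=\emptyset$. By Lemma~\ref{lem:nocheap}, the facet is then a set inequality and $|A_2|\le4$. Either $A_2$ lies in a plane or it is an affine basis. In all cases the facet is listed.
\end{IEEEproof}

In the remaining cases, a tight word contains no nonempty set of letters with sum zero, apart from even numbers of free letters $a$. After pairs of these are deleted, its letters are linearly independent.

Divide $G\setminus\{0,b\}$ into three \emph{classes} $\{g,g+b\}$, numbered $1,2,3$. An independent set with sum $b$ is $\{b\}$, or a class, or a \emph{triple} with one element from each class. There are four triples. Any two share exactly one element, and each element of a triple is shared with exactly one other triple.

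For a triple $\tau$, let $\chi_\tau$ be the linear map that equals $1$ on its three elements. Then $\chi_\tau$ has sum $1$ on $\{b\}$, on each class, and on each of the other triples.

Suppose two or more zero sets equal $\{0,a\}$ and the others equal $\{0\}$. Then $a+b$ costs $1$ at every position. A triple $\tau$ containing $a+b$ cannot occur in $\cT$, since its other letters are not free. As $\chi_\tau(a)=0$, placing $\chi_\tau$ at every position gives a test, and the facet is listed. The next proposition treats the last case.

\begin{proposition}\label{prop:evenlast}
If at most one position has free letters, then the facet is listed.
\end{proposition}

\begin{IEEEproof}
If some triple $\tau$ does not occur in $\cT$, then $\chi_\tau$ gives a test. Assume that all four occur.

Call position $i$ \emph{special} for the class $\{g,g+b\}$ if $f_i(g)+f_i(g+b)<1$ or if one of these two letters is free. For $j\ne i$ we have
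\[
f_j(g)\ge1-f_i(g+b),\qquad f_j(g+b)\ge1-f_i(g).
\]
If $f_i(g)+f_i(g+b)<1$, both symbols are strictly cheaper at $i$ than elsewhere. Otherwise, say, $f_i(g)=0$ and $f_i(g+b)=1$. Then $g$ is strictly cheaper at $i$ than elsewhere, while $g+b$ costs $1$ everywhere and belongs to no tight triple. In both cases $f_j(g)+f_k(g+b)>1$ for all $j,k\ne i$. We conclude the following.

(S1) A class has at most one special position. If it has one, every tight word consisting of that class uses it. A tight triple has its letter from that class at the special position, unless another of its letters occupies that position.

For a tight triple $\tau$, now regarded as a word, let $S(\tau)$ be the set of classes whose letter in $\tau$ is at its special position. Consider tight triples $\tau,\rho$ of different types that share their element of class $k$. Their total cost is $2$. In each of the other two classes, their two letters add up to $b$, and so cost at least $1$ unless they share a position. This gives a second fact.

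(S2) Either $S(\tau)\cap S(\rho)$ contains a class other than $k$, or both letters of class $k$ are free. In either case $S(\tau)\cap S(\rho)\ne\emptyset$.

We claim that some class belongs to all the sets $S(\tau)$. Suppose first that all of them have at least two elements. If there is no common class, each of $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ occurs. The three special positions then exist and are distinct. A triple with $S(\tau)=\{2,3\}$ leaves the special position of class $1$ empty, contrary to (S1).

Suppose next that $|S(\tau)|\le1$ for some $\tau$. Applying (S2) for each $k$, we find that $S(\tau)$ is a single class, say class $1$, and that this letter of $\tau$ is free. Let $z$ be its position. By (S2), every tight triple of another type has its letter of class $1$ at $z$. Suppose a tight triple $\tau'$ of the same type as $\tau$ does not. By (S1) it has another letter at $z$, say of class $2$. Let $\rho$ be a tight triple of the other type that contains the same element of class $3$. The letters of class $1$ in $\tau'$ and $\rho$ are at different positions, and so are those of class $2$. Their letters of class $3$ are not at $z$, and hence are not free. This contradicts (S2) and proves the claim.

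Let $\{g,g+b\}$ be the common class and $z$ its special position. Let $\chi$ have kernel $\{0,b,g,g+b\}$. Take $h_i=\pi_\chi$ for all $i$, except that $h_z(g)=h_z(g+b)=0$. By (S1) and the claim, this test has value $2$ on $\cT$. It is the pattern \eqref{eq:tripattern} for $\pi_\chi$.
\end{IEEEproof}

Over $\F_4$ there are no triples. If two or more zero sets differ from $\{0\}$, they all equal one set $\{0,a\}$, since their sum is not $G$. A test is then given by $\chi$ with $\chi(b)=1$ and $\chi(a)=0$. Otherwise any $\chi$ with $\chi(b)=1$ gives a test. This completes the proof of Theorem~\ref{thm:list}.

\emph{Discussion.} Theorem~\ref{thm:list} determines the two polytopes for which complete lists were conjectured in \cite{RH}. Those lists are written in terms of building blocks, and we have not translated them entry by entry into our notation. Every family in Table~\ref{tab:list} already occurs at $d=3$, where a computer can find it. We therefore claim no novelty for the individual inequalities. The new statement is that no other facets occur at any degree. Over $\F_8$, the inequalities for $\chi$ are the binary parity constraints, and the theorem identifies the two families that a relaxation based on them omits.

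\section{A lower bound on the number of exceptional positions}\label{sec:lower}

A triangle inequality has at most one exceptional position, and a set inequality has at most two. Larger fields need more.

\begin{theorem}\label{thm:lower}
Let $G$ be the additive group of $\F_q$, where $q\ge9$, and let $d\ge q$. Then $\cP_d$ has a facet with at least three exceptional positions. If $q=16$ or $q\ge23$, it has a facet with at least $(q-2)/2$ exceptional positions.
\end{theorem}

\begin{IEEEproof}
First let $q=16$ or $q\ge23$. Fix $b\ne0$ and put $U=G\setminus\{0,b\}$. Divide $U$ into classes $\{g,b-g\}$. There are at least $(q-2)/2$ classes, and we assign a different position to each. Define $f_i(0)=0$, $f_i(b)=1$, and, for $g\in U$,
\[
f_i(g)=\begin{cases}1/3&\text{if $i$ is assigned to the class of $g$},\\2/3&\text{otherwise}.\end{cases}
\]
Every solution costs at least $1$, and every symbol occurs at every position in a tight word with at most two letters. The modulus equals $2/3$ on $U$, so all assigned positions are exceptional.

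Let $h$ be a test with value $\kappa$. For $g\in U$, let $\eta(g)$ be its value on $g$ at the assigned position. Then $h_j(b)=\kappa$ for all $j$, and $h_j(g)=\kappa-\eta(b-g)$ at every position not assigned to $g$. Three distinct elements of $U$ with sum $b$ lie in distinct classes. They form a tight word, so their values of $\eta$ add up to $\kappa$. It suffices to show that $\eta$ is constant.

Fix $t\ne0$, and let $D=\{g:g,g+t\in U\}$. Then $|D|\ge q-4$. For $g,g'\in D$, put $g''=b-t-g-g'$. Comparing $(g+t,g',g'')$ with $(g,g'+t,g'')$ gives
\[
\eta(g+t)-\eta(g)=\eta(g'+t)-\eta(g'),
\]
unless $g'=g\pm t$ or $g''\in\{0,b,g,g+t,g',g'+t\}$. For fixed $g$, this excludes at most eight elements $g'\in D$ if $q$ is odd. If $q$ is even, it excludes only $g+t$ and $g+t+b$. Any two elements of $D$ can thus be compared with a common third one.

It follows that $\eta(g+t)-\eta(g)$ has a constant value $\delta(t)$ on $D$. Put $\delta(0)=0$. Choosing $g$ with $g,g+t,g+t+t'\in U$ shows that $\delta(t+t')=\delta(t)+\delta(t')$. As $G$ is finite, $\delta=0$, and $\eta$ is constant.

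The remaining fields have $q\in\{9,11,13,17,19\}$. For $q=9$, let $u,v$ be a basis over $\F_3$. Otherwise let $u=1$ and $v=3$. Put $B=\{0,u,v,u+v\}$, choose $b\notin B$, and set
\[
A_1=b-(G\setminus B),\qquad A_2=\{0,u\},\qquad A_3=\{0,v\},
\]
with $A_i=\{0\}$ for $i\ge4$. Since $B\cap(B-u)=\{0,v\}$ and $B\cap(B-v)=\{0,u\}$, we have
\[
A_1+A_2=G\setminus\{b,b-v\},\qquad A_1+A_3=G\setminus\{b,b-u\},
\]
and $A_1+A_2+A_3=G\setminus\{b\}$. The first assumption of Lemma~\ref{lem:sets} follows.

For the second, write $\sum_ih_i(g_i)=H(\sum_ig_i)$, with $h_i(0)=0$. Then
\[
H(s+u)-H(s)=h_2(u),\qquad H(s+v)-H(s)=h_3(v),
\]
whenever the arguments differ from $b$. For $q=9$, summing along lines that avoid $b$ gives $h_2(u)=h_3(v)=0$. For prime $q$, the function $H$ is linear along $b+1,\dots,b+q-1$, with slope $h_2(u)$. A step of size $3$ changes it by $3h_2(u)$ or by $(3-q)h_2(u)$, depending on whether the step crosses $b$. So again $h_2(u)=h_3(v)=0$. Steps of size $\pm u$ and $\pm v$ connect $G\setminus\{b\}$, so $H$ and $h_1$ are constant. Lemma~\ref{lem:sets} gives a facet whose first three positions are exceptional.
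\end{IEEEproof}

Appending the modulus creates no exceptional position. Hence, for $q=16$ and $q\ge23$, the degree $q$ in Theorem~\ref{thm:reduction} cannot be replaced by any degree below $(q-2)/2$.

\section{Numerical Results}\label{sec:numbers}

The numbers of facets follow from Theorem~\ref{thm:list}. There are $qd$ trivial facets, and each $\chi$ gives $2^{d-1}$ facets. On a prime field, each listed function has $q-1$ distinct dilates. For every function except $\pi_5$, all blocks in \eqref{eq:tripattern} are equal, so each dilate gives $q^{d-1}$ facets. Each dilate of $\pi_5$, and each $\pi_\chi$, has one exceptional position and gives $dq^{d-1}$ facets. Finally, there are $14d(d-1)7^{d-2}$ set inequalities over $\F_7$ and $56\binom d2 8^{d-2}$ over $\F_8$. Table~\ref{tab:count} gives the totals. The entry for $q=d=4$ agrees with the computation in \cite{BG}.

\begin{table}[ht]
\centering
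\caption{The number of facets of $\cP_d$ over $\F_q$}\label{tab:count}
\begin{tabular}{c|l|r|r|r}
$q$&Formula for $d\ge3$&$d=3$&$d=4$&$d=6$\\ \hline
3&$2\cdot3^{d-1}+3d$&27&66&504\\
4&$3\cdot2^{d-1}+4d$&24&40&120\\
5&$8\cdot5^{d-1}+5d$&215&1020&25030\\
7&$(2d^2+4d+24)7^{d-1}+7d$&2667&24724&2016882\\
8&$7\binom{d+1}{2}8^{d-1}+7\cdot2^{d-1}+8d$&2740&35928&4817168
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have shown that, for every finite abelian alphabet of order $q\ge3$, the parity check of degree $q$ determines the facets at all larger degrees. For large fields, a degree linear in $q$ is necessary. Over fields of size at most eight we have found all facets explicitly. The fundamental polytope of an LDPC code over any of these fields can thus be written without auxiliary variables. Explicit lists for $\F_9$ and $\F_{16}$ remain open, as does the exact maximum number of exceptional positions for $q\ge9$.

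\end{document}
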